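# The expected probability of misclassification of the linear zero empirical error classifier on both sides of the separability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two centered spherically Gaussian classes at a fixed distance, with $N$ learning vectors from each, and a linear classifier whose Gaussian random weights are conditioned to make no error on the learning set. The known asymptotic formula for its expected error weights every learning set by the prior probability that training on it succeeds. We remove this weight and find the limit of the expected error over separable learning sets for every limiting ratio $2N/p\to\alpha\in(0,\infty)$, where $p$ is the dimensionality. Below the separability threshold $\alpha_c$ the limit is given by equations previously justified for $\alpha<1$. For $\alpha\ge\alpha_c$ we obtain the exact exponent of the probability of separability and prove that, given separability, all zero empirical error classifiers have asymptotically the same error. The main term of the known formula equals the limit for at most finitely many $\alpha$, and is too small for every $\alpha\ge\alpha_c$.

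**Key words:** expected error, zero empirical error classifier, linear separability, large deviations, dimensionality, learning set size.

## 1. Introduction

Let a linear discriminant function be trained on $N$ vectors from each of two $p$-variate classes. Its probability of misclassification (PMC) depends on the learning set, and the mean over learning sets is the expected PMC. Raudys (1993) proposed to study training without errors by drawing the weights at random and retaining those which classify the whole learning set correctly. For spherically Gaussian classes Basalykas (1996) derived an asymptotic expansion as $N,p\to\infty$ proportionally. Its main term is $\Phi(-\delta u_0/2)$, where $\delta$ is the distance between the classes and $u_0$ solves a scalar equation. Dičiūnas and Raudys (2000) simplified the asymptotics, and Dičiūnas (2001) treated non-centered classes.

The average computed by Basalykas corresponds to redrawing both the weights and the learning set after each failure. It therefore favours learning sets which are easy to separate. If the learning set is kept and only the weights are redrawn, one obtains the expected PMC in its usual sense. Statistical physics calls these averages annealed and quenched (Seung *et al.*, 1992).

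Less is known about the second average. For random labels, Gardner's (1988) formula for the volume of successful weights was proved by Shcherbina and Tirozzi (2003); see also Talagrand (2011). For Gaussian classes, Theisen *et al.* (2021) conjectured that the error of a random successful classifier concentrates. The closest result to ours is due to Chen and El Alaoui (2026). For classifiers without a constant term and $\alpha=\lim 2N/p<1$, they proved a large deviation principle and identified the typical error. Camilli *et al.* (2026) allow all $\alpha$, but their assumptions of a smooth convex loss exclude the zero error condition.

Learning sets are separable with high probability up to a threshold $\alpha_c(\delta)>2$ (Mignacco *et al.*, 2020; Deng *et al.*, 2022). The formula of Basalykas is not restricted to this range, and three of the five sample size ratios in his Table 1 lie beyond it. The probability of separability is classical for $\delta=0$ (Wendel, 1962; Cover, 1965). Exact expressions in related models were given by Kabluchko and Zaporozhets (2020) and Kuchelmeister (2024). We know of no result on the error of a classifier conditioned on separability beyond the threshold.

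The aim of this paper is to find the limit of the expected PMC for **all** $\alpha$, with the constant term included. We do not obtain a term of order $1/N$ for it. Beyond the threshold we sum over the bases of a linear program, as one sums over the facets of a random polytope (Rényi and Sulanke, 1963). Below the threshold we adapt the cavity method of Shcherbina, Tirozzi and Talagrand.

## 2. Main assumptions and the result

We keep the model of Basalykas (1996):

- the classes are $\mathrm N(\mathbf C_1,\mathbf I)$ and $\mathrm N(\mathbf C_2,\mathbf I)$, with equal prior probabilities, $\mathbf C_1+\mathbf C_2=0$ and fixed $\delta=|\mathbf C_1-\mathbf C_2|>0$;
- the learning vectors are independent, $N$ from each class;
- the discriminant function is $A\cdot X+a$, and the prior distribution of $\theta=(A,a)$ is standard Gaussian in $\mathbb R^{p+1}$.

Put $s=\delta/2$ and $n=2N$. We let $n/p\to\alpha\in(0,\infty)$ and write $\gamma=1/\alpha$.

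Let $y_i=\pm1$ be the label of $X_i$. After a rotation, $x_i=y_iX_i=se_1+g_i$ with independent standard Gaussian $g_i$. Let $Z$ be the matrix with rows $z_i=(x_i,y_i)$. The successful weights form the convex cone
$$K=\{\theta:\ z_i\cdot\theta>0,\ i=1,\dots,n\}.$$
Let $S$ be the event $K\ne\emptyset$, let $V$ be the prior probability of $K$, and let $\langle\cdot\rangle$ be the mean under the prior conditioned on $K$. The PMC of $\theta$ is
$$P(\theta)=\tfrac12\Phi(-su-w)+\tfrac12\Phi(-su+w),\qquad u=A_1/|A|,\quad w=a/|A|.$$
The two averages of Section 1 are
$$EP_N=E\big(\langle P\rangle\mid S\big),\qquad \widetilde{EP}_N=\frac{E(V\langle P\rangle)}{EV}.\tag{1}$$

Let $m=\varphi/\Phi$ and $x_-=\max(-x,0)$. Recall that $m(x)>x_-$ and $m'=-m(x+m)\in(-1,0)$. Basalykas expanded $\widetilde{EP}_N$. Its limit is $\Phi(-su_0)$, where
$$u_0=\alpha s\,m(su_0)(1-u_0^2),\qquad 0<u_0<1.\tag{2}$$

For $\omega>0$ put $H=m(-\omega)$. The density $q_\omega(x)=He^{-x^2/2-\omega x}$, $x>0$, has first two moments
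$$\mu_1=H-\omega,\qquad \mu_2=1-\omega\mu_1,$$
and both decrease in $\omega$. Define the threshold by
$$\omega_c=s^2\mu_1(\omega_c),\qquad \alpha_c=1/\Phi(-\omega_c)>2 .$$

We now define $u_*$. Let $\xi\sim\mathrm N(0,1)$ and $m_\sigma(x)=\sigma m(x/\sigma)$. For $\alpha<\alpha_c$, $u_*$ is the component $u$ of the solution, with $\sigma,\tau>0$, of
$$u=\alpha s\,Em_\sigma(su+\tau\xi),\qquad \tau^2=u^2+\alpha\,Em_\sigma^2(su+\tau\xi),\qquad \sigma^2+\tau^2=1.\tag{3}$$
After a change of variables these are the equations of Chen and El Alaoui (2026). For $\alpha\ge\alpha_c$ we put $u_*=h/s$, where $h,\omega>0$ solve
$$h^2+\frac{\omega\mu_2}{\mu_1}=s^2,\qquad (\alpha-1)\frac{m(h)}h=\frac H\omega .\tag{4}$$
In this case we also put
$$\Psi(\gamma)=\ln\frac{\Phi(h)}{1-\gamma}+\frac\gamma2\ln\frac{h^2}{s^2\omega\mu_1}.\tag{5}$$

**Theorem 1.** *Under the above assumptions, for every $\delta>0$ and $\alpha\in(0,\infty)$,*
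$$EP_N\to\Phi(-\delta u_*/2).\tag{6}$$
*More precisely, let $\eta>0$.*

*(a) If $\alpha<\alpha_c$, then $\Pr(S)\to1$ and $\langle 1\{|u-u_*|+|w|>\eta\}\rangle\to0$ in probability.*

*(b) If $\alpha\ge\alpha_c$, then $n^{-1}\ln\Pr(S)\to\Psi(\gamma)$, which is zero for $\alpha=\alpha_c$ and negative otherwise. There is $c>0$ such that for large $n$, with probability at least $1-e^{-cn}$ given $S$, every $\theta\in K$ satisfies $|u-u_*|+|w|\le\eta$.*

Formula (6) follows from (a) and (b), because $P$ is bounded and continuous in $(u,w)$. By (b), for $\alpha\ge\alpha_c$ it holds for any training algorithm which returns a point of $K$. We first check that $u_*$ is well defined.

**Lemma 1.** *Systems (3) and (4) have unique solutions in their ranges. In (4), $\omega\le\omega_c\le h$. The function $u_*(\alpha)$ is continuous, and it is real analytic on $(0,\alpha_c)$.*

*Proof.* The quantity $\omega\mu_2/\mu_1$ is the mean of the density proportional to $x\exp(-x-x^2/2\omega^2)$, $x>0$. It therefore increases from $0$ with $\omega$, and it equals $s^2-\omega_c^2$ at $\omega_c$. So the first equation in (4) defines a function $h(\omega)$ which decreases from $s$, with $h(\omega_c)=\omega_c$. The second equation reads
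$$\alpha=1+\frac h{m(h)}\Big(1+\frac{\mu_1}\omega\Big).$$
Its right side decreases strictly from $\infty$ and equals $\alpha_c$ at $\omega_c$. This settles (4).

With $b=u/\tau$ and $\nu=\sigma/\tau$, system (3) becomes
$$b=\alpha s\,Em_\nu(sb+\xi),\qquad G(\nu):=b^2+\alpha Em_\nu^2(sb+\xi)=1 .$$
We have $-1<m_\nu'<0$ and $\partial_\nu m_\nu(\nu x)=m(x)-xm'(x)>0$. Also $m_\nu(x)\to x_-$ as $\nu\to0$, and $m_\nu(x)\to\infty$ as $\nu\to\infty$. Hence the first equation has one root $b(\nu)$, with $b'>0$, and
$$G'(\nu)=2\alpha s\,b'\,E\big[m_\nu(1+m_\nu')\big]+2\alpha E\big[m_\nu\,\partial_\nu m_\nu\big]>0,\qquad G(\infty)=\infty .$$
At the other end,
$$G(0)=\min_b\big[b^2+\alpha E(sb+\xi)_-^2\big].\tag{7}$$
This minimum increases strictly with $\alpha$. At $\alpha_c$ it is attained at $b=\omega_c/s$ and equals $1$. Thus $G(\nu)=1$ has exactly one positive root when $\alpha<\alpha_c$. The implicit function theorem gives analyticity. As $\alpha\uparrow\alpha_c$ we get $\nu\to0$ and $u_*=b/\sqrt{1+\nu^2}\to\omega_c/s$. ∎

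Below, $c$ and $C$ denote positive constants independent of $n$. By the standard bound for Gaussian matrices,
$$\|Z\|\le C\sqrt n\tag{8}$$
with probability at least $1-e^{-n}$. Suppose that $|A|=1$ and $z_i\cdot\theta\ge\kappa\ge0$ for all $i$. Averaging over each class shows that under (8)
$$\kappa+|a|\le\|Z\|/\sqrt N\le C.\tag{9}$$

## 3. Integral representation of the probability of separability

In this section and the next, $\alpha\ge\alpha_c$. Let $D$ be the least $j$ for which the learning set is separable using the first $j$ coordinates and the constant term. Then $S=\{D\le p\}$.

Fix $j$ and a sign, and consider the linear program
$$\text{maximize }\kappa_0\quad\text{subject to}\quad A\in\mathbb R^j,\ \ A_j=\pm1,\ \ x_i\cdot A+y_ia\ge\kappa_0\ \ (i\le n),$$
in which $x_i$ is cut to $j$ coordinates. It is unbounded exactly when $D<j$. Hence $D=j$ exactly when its value is finite and positive for one of the signs. This cannot happen for both signs, since the mean of the two solutions would give $D<j$.

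Almost surely the program is nondegenerate. So on $\{D=j\}$ there is a unique set $I$ of $k=j+1$ active constraints, and it contains both labels. The dual solution $\lambda$ is positive on $I$, zero outside $I$, and satisfies
$$\sum\lambda_iy_i=0,\qquad \sum\lambda_ix_{il}=0\quad(l<j).\tag{10}$$
Conversely, fix $I$ and a sign. The rows in $I$ determine $(A,a,\kappa_0)$ and the line of solutions of (10). The event that $D=j$ with this set and sign occurs exactly when this line contains a positive vector, $\kappa_0>0$, and the other constraints hold strictly.

We normalize by $|\lambda|=1$ and $(B,w,\kappa)=(A,a,\kappa_0)/|A|$. Put
$$\Lambda_I=\{\lambda\in\mathbb R^I:\lambda>0,\ |\lambda|=1,\ y\cdot\lambda=0\},\qquad \ell=\sum\lambda_i\in[1,\sqrt k],\qquad v=sB_1,$$
$$\rho^2=s^2-v^2+2v\kappa+\kappa^2(B_j^{-2}-1),\qquad \chi=\kappa^2\ell^2(B_j^{-2}-1)/n .$$

**Lemma 2.** *Let $2\le j\le p$. On the event that $D=j$ with active set $I$, the variables $(B,w,\kappa,\lambda)$ have the density*
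$$R\,\frac{(j-1)!}{(2\pi)^{(j-1)/2}}\;e^{-\rho^2\ell^2/2}\prod_{i\in I}\varphi(v+y_iw-\kappa)\prod_{i\notin I}\Phi(v+y_iw-\kappa),\qquad\kappa>0,\tag{11}$$
*where $1\le R\le n^2(1+\rho^2)$. Here $dB$ and $d\lambda$ are the surface measures on the unit sphere of $\mathbb R^j$ and on $\Lambda_I$.*

*Proof.* The rows outside $I$ give the last product. By symmetry take $A=(A_0,1)$. Let $X$ be the $k\times(j-1)$ matrix of the first $j-1$ coordinates of the rows in $I$, and let $M=(X,y,\mathbf 1)$. Given $X$, the vector $(A_0,a,\kappa_0)$ is a linear image of the $j$th column. Its density is
$$|\det M|\prod_{i\in I}\varphi\big(\kappa_0-y_ia-(XA_0)_i\big).$$

Averaging over $X$ with this Gaussian weight amounts to conditioning on $x_i\cdot A=\kappa_0-y_ia$, $i\in I$, and multiplying by $|A|^{-k}\prod_I\varphi(v+y_iw-\kappa)$. Under this conditioning
$$X=\mathbf 1\nu^T-\frac{a}{|A|^{2}}\,yA_0^T+G\Sigma^{1/2},\qquad \nu=se_1+\frac{\kappa_0-sA_1}{|A|^2}A_0,\qquad \Sigma=\mathbf I-\frac{A_0A_0^T}{|A|^2},$$
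where $G$ is a standard Gaussian matrix. We have $\det\Sigma=|A|^{-2}$ and $\Sigma^{-1}=\mathbf I+A_0A_0^T$. Hence $\tilde\nu=\Sigma^{-1/2}\nu$ satisfies
$$|\tilde\nu|^2=|\nu|^2+(\nu\cdot A_0)^2=s^2+\kappa_0^2-(\kappa-v)^2=\rho^2 .$$

Let $k_\pm$ count the labels in $I$, and let the columns of $O$ be an orthonormal basis of $\{y,\mathbf 1\}^\perp$. Write $\lambda/\ell=\lambda_0+Ot$ with $\lambda_0\in\operatorname{span}(y,\mathbf 1)$. Then $|\lambda_0|^2=k/(4k_+k_-)$ and $|\lambda_0|^2+|t|^2=\ell^{-2}$. The square matrix $\Gamma=G^TO$ and the vector $g=G^T\lambda_0/|\lambda_0|$ are independent and standard Gaussian. Equations (10) and the determinant become
$$\Gamma t+|\lambda_0|g=-\tilde\nu,\qquad |\det M|=2\sqrt{k_+k_-}\,|A|^{-1}|\det\Gamma| .$$
The density of $t$, weighted by $|\det\Gamma|$, is therefore
$$(2\pi)^{-(j-1)/2}\,\ell^{\,j-1}e^{-\rho^2\ell^2/2}\;E\big((\det\Gamma)^2\ \big|\ \Gamma t+|\lambda_0|g=-\tilde\nu\big).$$

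The condition affects only the vector $\Gamma t/|t|$. It gives this vector the mean $-|t|\ell^2\tilde\nu$ and the covariance $|\lambda_0|^2\ell^2\mathbf I$. Expanding the determinant along it, we find that the conditional expectation is
$$(j-1)!\,\Big(|\lambda_0|^2\ell^2+\frac{\rho^2|t|^2\ell^4}{j-1}\Big).$$
Finally, $dt=\ell^{-j}|\lambda_0|^{-1}d\lambda$ and $dA_0\,da\,d\kappa_0=|A|^{j+2}dB\,dw\,d\kappa$. The powers of $|A|$ cancel, and we obtain (11) with
$$R=\sqrt k\,\ell+\frac{4k_+k_-\,\rho^2|t|^2\ell^3}{\sqrt k\,(j-1)} .$$
The bounds on $R$ follow from $|t|\ell\le1$ and $1\le\ell\le\sqrt k$. ∎

## 4. Asymptotics at and above the threshold

We call an event *negligible* if its probability given $S$ is at most $e^{-cn}$ for large $n$. The weights $A=e_1$, $a=0$ show that $\Pr(S)\ge2^{-n}$. So every event of probability $O(e^{-n})$ is negligible, including the failure of (8).

### 4.1. The phase function

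For the solution of (4) put
$$\zeta=\frac{\omega}{hH},\qquad F=\Phi+\zeta\varphi .$$
Then $h<1/\zeta$, and (4) gives
$$\frac{\zeta\varphi(h)}{F(h)}=\gamma,\qquad L:=\frac{F'(h)}{F(h)}=\frac{\gamma h\mu_1}\omega,\qquad \Psi(\gamma)=\ln F(h)+\frac\gamma2\ln\frac{\omega}{\zeta^2s^2\mu_1H^2}.\tag{12}$$

**Lemma 3.** *(i) $\Psi$ is continuous and strictly increasing on $(0,1/\alpha_c]$, with $\Psi(0+)=\ln\Phi(s)$ and $\Psi(1/\alpha_c)=0$.*

*(ii) For all real $v,w$ and all $\kappa\ge0$,*
$$T(v,w,\kappa):=\tfrac12\ln F(v-\kappa+w)+\tfrac12\ln F(v-\kappa-w)+\kappa v_-\le\ln F(h)+L(v-h).$$
*For $v=h$, equality holds only if $w=\kappa=0$.*

*Proof.* (i) $\Psi(\gamma)$ is the value, at the solution of (4), of
$$\ln\big(\Phi(h)+\zeta\varphi(h)\big)+\frac\gamma2\Big[\ln\frac\omega{\zeta^2s^2\mu_1H^2}+\omega\mu_1+\frac{(s^2-h^2)\mu_1}\omega-1\Big].$$
Its partial derivatives in $\zeta$ and $h$ vanish by (12). Since $H'=H\mu_1$, its partial derivative in $\omega$ is
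$$\frac\gamma2\Big(\mu_2-\frac{(s^2-h^2)\mu_1}\omega\Big)\Big(\ln\frac\omega{\mu_1}\Big)'=0 .$$
Along the curve of solutions, parametrized by $\omega$, we thus have
$$d\Psi=\tfrac12\ln\frac{h^2}{s^2\omega\mu_1}\,d\gamma .$$
The product $\omega\mu_1=1-\mu_2$ increases, so $s^2\omega\mu_1<\omega_c^2<h^2$ for $\omega<\omega_c$. This proves monotonicity. At the threshold $h=\omega=\omega_c$, and both terms of (5) vanish. As $\gamma\to0$, we have $h\to s$ and $\omega\asymp\gamma$, which gives $\Psi(0+)$.

(ii) We have $F'=(1-\zeta x)\varphi$ and $F''=-\zeta\varphi-xF'$. Thus $F''<0$ on $[0,1/\zeta]$. For $x<0$, the bound $\Phi<\varphi/|x|$ gives $F'/F>|x|$, and therefore $F''/F<|x|F'/F<(F'/F)^2$. So $\ln F$ is strictly concave and increasing on $(-\infty,1/\zeta]$, and it decreases afterwards. Its graph lies below the tangent at any point $x<1/\zeta$ and touches the tangent only there.

For $v\ge0$ use the tangent at $h$. For $v<0$ the tangent at $v$ has slope greater than $|v|$, which gives $T\le\ln F(v)$. Then use the tangent at $h$. ∎

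### 4.2. Upper bound

Small values of $D$ are treated directly. Given the rows in $I$, the other constraints hold with probability at most $[\Phi(v+w)\Phi(v-w)]^{N-k}\le\Phi(s)^{n-2k}$. Hence
$$\Pr(D\le\gamma_0n)\le2\sum_{k\le\gamma_0n+1}\binom nk\Phi(s)^{n-2k}.$$
By Lemma 3(i), we can fix $\gamma_0>0$ so small that this is at most $e^{n(\Psi(\gamma)-c)}$.

Let now $\gamma_0n<j\le p$. Take $h,\omega,\zeta,F,L,T$ corresponding to the ratio $\gamma'=\min(j/n,\gamma)$, so that $j=\gamma'n+o(n)$ uniformly.

We begin with the integral over $\lambda$. Let $\mathcal C_I$ be the cone over $\Lambda_I$. Eliminating one coordinate by means of $y\cdot x=0$, we get
$$\int_{\mathcal C_I}e^{-|x|^2/2-\omega\sum x_i}\,dx\le\sqrt k\,H^{-j}.$$
In polar coordinates, for any $r_0>0$, the left side is at least
$$j^{-1}r_0^je^{-r_0^2/2}\int_{\Lambda_I}e^{-\omega r_0\ell}d\lambda .$$
Given $r>0$, choose $r_0=r\sqrt{j\mu_1/\omega}$. Then $\omega r_0\ell\le(r^2\ell^2+j\omega\mu_1)/2$, and so
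$$r^j\int_{\Lambda_I}e^{-r^2\ell^2/2}d\lambda\le j\sqrt k\,\Big(\frac\omega{j\mu_1H^2}\Big)^{j/2}\exp\Big\{\frac j2\Big(\omega\mu_1+\frac{r^2\mu_1}\omega\Big)\Big\}.\tag{13}$$
We use $r^2=s^2-v^2+1/n$. By (4), the expression in braces then equals $j/2+j\mu_1(h^2-v^2)/(2\omega)+O(1)$.

By (9) we may restrict (11) to $|w|+\kappa\le C$. In this domain $\rho^2\le C+n\chi$. Since $\ell^2\le n$,
$$Re^{-\rho^2\ell^2/2}\le Cn^2\exp\big(-r^2\ell^2/2+n\kappa v_--n\chi/4\big).$$
Expanding a product of the factors $\Phi+\zeta\varphi$ shows that
$$\sum_{|I|=k}\ \prod_{i\in I}\varphi\prod_{i\notin I}\Phi\le\zeta^{-k}\big[F(v-\kappa+w)F(v-\kappa-w)\big]^N .$$
Integration over $B$ with $B_1$ fixed gives the factor $|S^{j-2}|(1-B_1^2)^{(j-3)/2}$, which is at most $Cn^{3/2}|S^{j-2}|(r/s)^j$. By Stirling's formula,
$$|S^{j-2}|\,(j-1)!\,(2\pi)^{-(j-1)/2}=(j/e)^{j/2}e^{O(\ln n)}.\tag{14}$$

We multiply these estimates and use (12). Let $\mathcal A$ be a Borel subset of the restricted domain and let $\chi_0\ge0$. The probability that $D=j$, $(v,w,\kappa)\in\mathcal A$ and $\chi\ge\chi_0$ is at most
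$$\exp\Big\{n\sup_{\mathcal A}\Big(\Psi(\gamma')-\big[\ln F(h)+L(v-h)-T\big]-\frac{\gamma'\mu_1}{2\omega}(v-h)^2\Big)-\frac{n\chi_0}4+o(n)\Big\}.\tag{15}$$
The function under the supremum is continuous in $(\gamma',v,w,\kappa)$ on a compact set. By Lemma 3 its maximum is $\Psi(\gamma)$, attained only at $(\gamma,su_*,0,0)$.

### 4.3. Lower bound

Take $j=p$, the parameters corresponding to $\gamma$, and the sets $I$ with $|k_+-k_-|\le1$. Restrict (11) to
$$|v-h|\le1/n,\qquad |w|\le1/n,\qquad \kappa\le n^{-2},\qquad |B_p|\ge1/n .$$
In this domain $\rho^2\ell^2=\ell^2\omega\mu_2/\mu_1+O(1)$. Its measure in $(B,w,\kappa)$ is $|S^{j-2}|(1-h^2/s^2)^{j/2}e^{o(n)}$. By the first identity in (12) and Stirling's formula, the sum over $I$ of the two products in (11) is $\zeta^{-k}F(h)^ne^{o(n)}$. It remains to show that
$$\int_{\Lambda_I}\exp\Big(-\frac{\omega\mu_2}{2\mu_1}\ell^2\Big)d\lambda\ge H^{-j}(j\mu_2/e)^{-j/2}e^{-o(n)}.\tag{16}$$

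Let $\mathcal T$ be the part of $\mathcal C_I$ on which the last coordinate is at most $1$, while the mean and the mean square of the other $j$ coordinates are within $\varepsilon$ of $\mu_1$ and $\mu_2$. Give those $j$ coordinates independent densities $q_\omega$, and determine the last from $y\cdot x=0$. By the local limit theorem the last coordinate lies in $(0,1]$ with probability at least $c/\sqrt n$. The other two conditions fail with exponentially small probability. Therefore
$$\int_{\mathcal T}e^{-|x|^2/2-\omega\sum x_i}dx\ge cH^{-j}.$$

On $\mathcal T$, up to errors $O(\varepsilon n)$, we have $|x|^2=j\mu_2$ and $\sum x_i=j\mu_1$, and the direction of $x$ has $\ell^2=j\mu_1^2/\mu_2$. The set of these directions thus has measure at least
$$H^{-j}(j\mu_2)^{-j/2}\exp\{j(\mu_2/2+\omega\mu_1)-O(\varepsilon n)\}.$$
On this set the integrand of (16) is $\exp\{-j\omega\mu_1/2+O(\varepsilon n)\}$. Since $\mu_2+\omega\mu_1=1$ and $\varepsilon$ is arbitrary, (16) follows.

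By (4), (12), (14) and (16), $\Pr(S)\ge e^{n\Psi(\gamma)-o(n)}$. Together with Section 4.2 this proves that $n^{-1}\ln\Pr(S)\to\Psi(\gamma)$. It also proves that for every $\varepsilon>0$, outside a negligible event,
$$D\ge p-\varepsilon n,\qquad |v-su_*|+|w|+\kappa+\chi\le\varepsilon .\tag{17}$$

### 4.4. All successful classifiers are close

Let $\theta^\circ=(B,0,\dots,0,w)\in K$ be the solution of the linear program. Fix $\eta>0$ and put
$$\mathcal S=\{\theta=(A,a):\ |A|=1,\ |a|\le C,\ |\theta-\theta^\circ|\ge\eta\}.$$
By (9) and (17), Theorem 1(b) will follow once we show that $K\cap\mathcal S\ne\emptyset$ is negligible. We shall see that the active constraints confine $K$ to the neighbourhood of a few subspaces of small dimension, and that the other constraints exclude all distant points there.

*Step 1: three estimates.* Fix a small $\varepsilon>0$. There are $t,c_1>0$, depending on $\varepsilon$, such that for every $\varepsilon_1>0$ the following hold outside a negligible event.

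1. At most $\varepsilon n$ indices $i\in I$ have $\lambda_i\le t/\sqrt n$.
2. For every set $J$ of at least $p-3\varepsilon n$ rows, the submatrix $Z_J$ has at least $\lfloor p-4\varepsilon n\rfloor$ singular values greater than $c_1\sqrt n$.
3. $|Z^T\lambda|\le\varepsilon_1\sqrt n$.

To prove 1, fix $I$ and a proper subset of it of size $\lceil\varepsilon n\rceil$. Suppose first that $s=0$. The unit solution of (10) is then distributed, up to sign, as $g/|g|$, with $g$ standard Gaussian in $y^\perp$. The coordinates of $g$ in the subset have joint density at most $\sqrt n\,(2\pi)^{-\lceil\varepsilon n\rceil/2}$. So the corresponding $|\lambda_i|$ are all at most $t/\sqrt n$ with probability at most
$$\Pr(|g|>C_1\sqrt n)+\sqrt n\,(C_1t)^{\varepsilon n}\qquad(C_1t<1).$$
For $s>0$, the Cauchy–Schwarz inequality gives $\Pr_s\le e^{ns^2/2}\Pr_0^{1/2}$ for every event. There are at most $3^n$ choices of the two sets. Taking $C_1$ large and then $t$ small makes the total probability $O(e^{-n})$.

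To prove 2, we use Proposition 10.4 of Halko *et al.* (2011). It states that the least singular value of a standard Gaussian $d\times q$ matrix with $d\ge q+4$ is below $(d-q+1)/(ex\sqrt d)$ with probability at most $x^{-(d-q)}$, for $x\ge1$. Apply it to $q=\lfloor p-4\varepsilon n\rfloor$ centered Gaussian columns of $Z_J$, take $x$ large, and sum over the at most $2^n$ sets $J$.

To prove 3, put $b=Z^T\lambda$ and $j=D$. By (10), the last coordinate of $b$ and those with index below $j$ vanish. Thus $B_jb_j=\theta^\circ\cdot b=\kappa\ell$, and $b_j^2\le n(\chi+\kappa^2)$. Given the first $j$ columns, $b_{j+1},\dots,b_p$ are independent standard Gaussian variables. Now apply (17) with a sufficiently small parameter.

*Step 2: a finite net.* Let $\theta\in K\cap\mathcal S$. The terms of $\sum_I\lambda_iz_i\cdot\theta$ are positive, and their sum is at most $\varepsilon_1\sqrt n$. By estimate 1 and Markov's inequality, there is $J\subset I$ with $|I\setminus J|\le2\varepsilon n$ and
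$$0<z_i\cdot\theta\le\varepsilon_1/(\varepsilon t),\qquad i\in J .$$
Let $\mathcal W_J$ be the span of the right singular vectors of $Z_J$ with singular values at most $c_1\sqrt n$, including the kernel. By estimate 2, $\dim\mathcal W_J\le5\varepsilon n$. Also $\operatorname{dist}(\theta,\mathcal W_J)\le\varepsilon_1/(\varepsilon tc_1)$. For any given $\eta_1\in(0,1)$, this distance is at most $\eta_1$ when $\varepsilon_1$ is small.

Consider all $J\subset I$ with $|I\setminus J|\le2\varepsilon n$ and $\dim\mathcal W_J\le5\varepsilon n$. The points of $\mathcal S$ within $\eta_1$ of one of these subspaces have a $4\eta_1$-net $\mathcal N\subset\mathcal S$ with
$$|\mathcal N|\le(C/\eta_1)^{5\varepsilon n}\sum_{l\le2\varepsilon n}\binom nl .\tag{18}$$
This net depends only on the rows in $I$ and on the sign of $B_j$.

*Step 3: the remaining rows.* There is $c_2=c_2(\eta)>0$ such that, for every $\theta'\in\mathcal S$, a new row $z$ with a suitable label satisfies
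$$\Pr\{z\cdot\theta^\circ>c_2,\ z\cdot\theta'<-c_2\}\ge c_2 .$$
Indeed, the two scalar products are Gaussian with unit variances, and their means and correlation range over a compact set. If the correlation is less than $1$, the probability with $c_2=0$ is positive. If the correlation is $1$, the constant terms differ by at least $\eta$, and that probability is positive for one of the labels. Lower semicontinuity and compactness give a uniform $c_2$.

Condition on $D=j$, on $I$, on the sign and on the rows in $I$. By (17) we may assume $\kappa\le c_2$. According to Section 3, the other rows are independent, each conditioned only on $z_i\cdot\theta^\circ>\kappa$. Since $\gamma<1/2$, each label occurs at least $c_0n$ times among them, for some $c_0>0$.

By the binomial tail bound, except with probability $|\mathcal N|e^{-c_0c_2n/8}$, every $\theta'\in\mathcal N$ has $z_i\cdot\theta'<-c_2$ for at least $c_0c_2n/2$ rows. In that case every $\theta\in K$ and $\theta'\in\mathcal N$ satisfy
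$$C\sqrt n\,|\theta-\theta'|\ge|Z(\theta-\theta')|\ge c_2\sqrt{c_0c_2n/2}.$$
Choose $\eta_1$ so small that this excludes $|\theta-\theta'|\le4\eta_1$. Next choose $\varepsilon$ so that (18) is at most $e^{c_0c_2n/16}$. Finally choose $\varepsilon_1$ as in Step 2. Then $K\cap\mathcal S$ is empty outside a negligible event, and Theorem 1(b) is proved. ∎

## 5. Asymptotics below the threshold

Let $\alpha<\alpha_c$. We use four known facts.

- **Poincaré inequality** (Brascamp and Lieb, 1976). A standard Gaussian measure conditioned on a convex set satisfies $\operatorname{Var}f\le E|\nabla f|^2$.
- **Šidák's inequality** (Šidák, 1967). The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Convergence of densities** (Cule and Samworth, 2010, Proposition 2). If log-concave densities on the line converge weakly to a Gaussian density, their differences from it, multiplied by $e^{|x|}$, tend to zero uniformly.
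- **Gordon's comparison** (Thrampoulidis *et al.*, 2015, Theorem 3(i)). For a standard Gaussian matrix $G$, independent standard Gaussian vectors $g,g'$, compact index sets and continuous $\psi$,
$$\Pr\{\min_\lambda\max_B(\lambda^TGB+\psi(\lambda))<t\}\le2\Pr\{\min_\lambda\max_B(|B|\,g\cdot\lambda+|\lambda|\,g'\cdot B+\psi(\lambda))\le t\}.$$

*Step 1: the cone is large.* By (7) there is $b\in(0,1)$ with $\alpha E(sb+\xi)_-^2<1-b^2$. Condition on the first column $x_{\cdot1}$ of $Z$. Apply Gordon's comparison to columns $2,\dots,p$, with unit vectors $\lambda\ge0$, with $|B|=\sqrt{1-b^2}$, and with $\psi(\lambda)=b\,\lambda\cdot x_{\cdot1}$. The left min-max is at most $\min|Z^T\lambda|$. The right one is at least
$$\sqrt{1-b^2}\,|g'|-\big|\big(bx_{\cdot1}+\sqrt{1-b^2}\,g\big)_-\big|,$$
which exceeds $c\sqrt p$ with probability tending to one. So the event $\mathcal G$ on which (8) holds and
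$$|Z^T\lambda|\ge c\sqrt p\,|\lambda|\quad\text{for all }\lambda\ge0\tag{19}$$
has probability tending to one.

On $\mathcal G$ the convex hull of the $z_i$ lies at distance at least some $c_1>0$ from the origin. Hence there is a unit vector $\theta^\circ$ with $z_i\cdot\theta^\circ\ge c_1$ for all $i$. In particular $\Pr(S)\to1$. The cone $K$ contains the shift by $\sqrt p\,\theta^\circ$ of the symmetric set $\{\theta:|z_i\cdot\theta|<c_1\sqrt p,\ i\le n\}$. This shift retains at least the fraction $e^{-p/2}$ of the Gaussian measure of a symmetric set. By Šidák's inequality and (8), $V\ge e^{-Cn}$.

Since $K$ is a cone, $|\theta|^2$ has the $\chi^2_{p+1}$ law under $\langle\cdot\rangle$. So the entropy of $\langle\cdot\rangle$ is $\ln V+\frac{p+1}2\ln(2\pi e)$. A Gaussian law maximizes entropy for a given total variance, and therefore
$$\langle|\theta-\langle\theta\rangle|^2\rangle\ge(p+1)V^{2/(p+1)}\ge cp .\tag{20}$$
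The same bound holds for the larger cone obtained by deleting one constraint.

*Step 2: exact identities.* Put $\bar\theta=\langle\theta\rangle/\sqrt p$ and
$$U=\bar\theta_1,\qquad W=\bar\theta_{p+1},\qquad Q=|\bar\theta|^2,\qquad t_i=z_i\cdot\theta/\sqrt p .$$
Let $f_i$ be the density of $t_i$ at $0+$ under $\langle\cdot\rangle$. The divergence theorem on $K$ gives $\bar\theta=p^{-1}\sum f_iz_i$. Consequently
$$W=\frac1p\sum f_iy_i,\qquad U=\frac1p\sum f_i(s+g_{i1}),\qquad Q=\frac1p\sum f_i\langle t_i\rangle .\tag{21}$$
On $\mathcal G$, inequality (19) and $Q\le1+1/p$ give $\sum f_i^2\le Cp$. By exchangeability within each class, $E(f_i^21_{\mathcal G})\le C$. A log-concave law has an increasing hazard rate, so $f_i\langle t_i\rangle\le1$. Thus the summands in (21), multiplied by $1_{\mathcal G}$, are uniformly integrable.

*Step 3: deleting one constraint.* Fix $i$, and mark by the subscript $0$ the quantities defined without the $i$th constraint. They are independent of $g_i$. By (20), $\sigma_0^2=1-Q_0\ge c$ with probability tending to one.

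Let $Y$ consist of the first $p$ coordinates of $\theta-\langle\theta\rangle_0$, and let $Y'$ be an independent copy. The Poincaré inequality gives
$$\langle|Y|^2\rangle_0=p\sigma_0^2+O(1),\qquad \operatorname{Var}_0|Y|^2\le4p,\qquad \langle(Y\cdot Y')^2\rangle_0\le p .$$
We use the projection argument of Diaconis and Freedman (1984). For the characteristic function $\phi(r)=\langle\exp(\mathrm i r\,g_i\cdot Y/\sqrt p)\rangle_0$ we have
$$E_{g_i}\phi(r)=\langle e^{-r^2|Y|^2/2p}\rangle_0,\qquad E_{g_i}|\phi(r)|^2=\langle e^{-r^2|Y-Y'|^2/2p}\rangle_0 .$$
Hence $\phi(r)-e^{-r^2\sigma_0^2/2}\to0$ in probability for each $r$. The term $(s\theta_1+y_ia)/\sqrt p$ has variance $O(1/p)$. So under $\langle\cdot\rangle_0$ the law of $t_i$ approaches $\mathrm N(\Theta,\sigma_0^2)$ in probability, where $\Theta=z_i\cdot\bar\theta_0$ is tight.

This law is log-concave. Passing to almost surely convergent subsequences and using the convergence of densities, we obtain, with errors tending to zero in probability,
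$$\beta:=\langle1\{t_i>0\}\rangle_0\simeq\Phi(\Theta/\sigma_0),\qquad f_i\simeq\frac{m(\Theta/\sigma_0)}{\sigma_0},\qquad \langle t_i\rangle\simeq\Theta+\sigma_0m(\Theta/\sigma_0).\tag{22}$$
The covariance of $\theta$ under $\langle\cdot\rangle_0$ is at most $\mathbf I$. The Cauchy–Schwarz inequality therefore gives $|\bar\theta-\bar\theta_0|\le(\beta p)^{-1/2}$, which tends to zero in probability.

*Step 4: the limit equations.* Take a subsequence along which $(U,W,Q)$ converges in law, and denote the limit by the same letters. Put $\sigma^2=1-Q>0$ and $\tau^2=Q-W^2$.

Multiply (21) by $1_{\mathcal G}$ and by a bounded continuous function of $(U,W,Q)$, and take expectations. Exchangeability reduces each sum to one term from each class. By (22) and uniform integrability we can pass to the limit. Since the test function is arbitrary, almost surely
$$W=\frac\alpha\sigma E\big[y\,m(\Theta/\sigma)\big],\qquad U=\frac\alpha\sigma E\big[(s+\xi_1)m(\Theta/\sigma)\big],\qquad Q=-\alpha Em'(\Theta/\sigma).\tag{23}$$
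Here $(U,W,Q)$ is held fixed and $\Theta=sU+yW+\tau\xi$. The label $y=\pm1$ is an independent fair sign, and $\xi,\xi_1$ are jointly Gaussian standard variables with $E(\tau\xi\xi_1)=U$.

As $m$ decreases, the right side of the first equation has the sign opposite to that of $W$. Thus $W=0$ and $\tau^2=Q>0$. Gaussian integration by parts turns the second equation into $\sigma^2U=\alpha sEm_\sigma(\Theta)-QU$, which is the first equation of (3). The identity $-m'(x)=m^2(x)+xm(x)$ and another integration by parts give
$$-Em'(\Theta/\sigma)=Em_\sigma^2(\Theta)+sU\,Em_\sigma(\Theta).$$
So the third equation in (23) is the second equation of (3). By Lemma 1, $U=u_*$.

Every subsequential limit is the same, so $(U,W)\to(u_*,0)$ in probability. Under $\langle\cdot\rangle$ the variables $A_1/\sqrt p$ and $a/\sqrt p$ have variances at most $1/p$, and $|\theta|^2/p\to1$. Hence $(u,w)\to(u_*,0)$, and Theorem 1(a) is proved. ∎

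## 6. Comparison and numerical results

We now compare (6) with the main term $\Phi(-\delta u_0/2)$ of Basalykas.

**Theorem 2.** *(a) For all $\alpha\ge\alpha_c$ we have $u_*<u_0$, so that $\lim EP_N>\lim\widetilde{EP}_N$.*

*(b) Let $\alpha\to0$ while $\Lambda=\alpha s^2$ stays bounded. With $m$ and $m'$ evaluated at $h_0=su_0$,*
$$s(u_*-u_0)=\alpha\Lambda\,\frac{m^3\big[(h_0+m)^2-1\big]}{1-\Lambda m'}+O(\alpha^2\Lambda).\tag{24}$$

*(c) For each $\delta>0$, the equality $u_*=u_0$ holds for at most finitely many $\alpha$.*

*Proof.* (a) The decreasing function $\alpha m(x)/x-1/(s^2-x^2)$ on $(0,s)$ vanishes at $h_0$. At the solution $h$ of (4) it is positive, because
$$\alpha\frac{m(h)}h>\frac{\omega+\mu_1}\omega>\frac{\mu_1}{\omega\mu_2}=\frac1{s^2-h^2}.$$
The second inequality is equivalent to $\mu_2>\mu_1^2$. Hence $h<h_0$.

(b) Put $h=su_*$. By (3) and (23), $h=\Lambda Em_\sigma(h+\tau\xi)=O(\Lambda)$ and $\tau^2=-\alpha m'(h)+O(\alpha^2)$. Taylor's formula and the identity $m''=-m'(h+2m)-m$ give
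$$Em_\sigma(h+\tau\xi)=m-\tau^2m(1+m')+O(\tau^4).$$
Together with (2), this yields
$$h=\Lambda\big[m+\alpha mm'(1+m')\big](h)+O(\alpha^2\Lambda),\qquad h_0=\Lambda\big[m-\alpha h_0m^2\big](h_0)+O(\alpha^2\Lambda).$$
The function $x-\Lambda m(x)$ has derivative at least $1$, and $mm'(1+m')+xm^2=m^3[(x+m)^2-1]$. Subtracting the two equations gives (24).

(c) For fixed $\delta$, (24) gives
$$u_0-u_*=s(2/\pi)^{3/2}(1-2/\pi)\alpha^2+O(\alpha^3).$$
So $u_0-u_*$ is positive near $0$. By (a) and continuity it is also positive near and above $\alpha_c$. It is analytic on $(0,\alpha_c)$, and therefore has finitely many zeros. ∎

By (24) the discrepancy can have either sign. For small $\alpha$ and fixed $\Lambda$ with $h_0+m(h_0)>1$, the old main term overestimates the error.

For $\delta=1$ the threshold is $\alpha_c\approx2.34$, and for $\delta=4$ it is $\alpha_c\approx20.7$. Table 1 gives rounded numerical values from (2), (4) and (5) for the three ratios in Table 1 of Basalykas (1996) which lie above the threshold. The last row is quoted from that table and is not conditioned on separability.

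**Table 1.** Limiting errors for $\delta=1$

| $N/p$ | 2 | 5 | 10 |
|---|---|---|---|
| $\lim EP_N$, formula (6) | 0.3856 | 0.3417 | 0.3255 |
| $\lim\widetilde{EP}_N$, old main term | 0.3696 | 0.3381 | 0.3245 |
| Exponent $\Psi$ of $\Pr(S)$ | −0.052 | −0.186 | −0.259 |
| Fisher's classifier, $p=200$ | 0.3797 | 0.3443 | 0.3282 |

The table suggests two conclusions.

1. The difference between the two averages can change the ranking of classifiers. At $N=2p$ the old main term is below the error of Fisher's classifier, whereas the limit of $EP_N$ is above it.
2. At all three ratios training succeeds only with exponentially small probability. When it does succeed, Theorem 1(b) shows that the choice of the zero empirical error algorithm has asymptotically no effect on the error.
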